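# The Fastest Multicast Tree over Identical Lossy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source has to deliver $M$ packets to $n$ receivers along a fixed tree. Any node may be linked to any other, but each node can serve only a limited number of children. We determine which tree is fastest when the links are independent erasure channels with a common loss probability. The *greedy tree*, which places the receivers in breadth-first order by decreasing fan-out, has the stochastically smallest completion time, and no other shape attains the minimum expected time. This holds for every $n$, $M$ and loss probability $0<p<1$, whether relays wait for the whole file or forward it packet by packet. In particular, the full $K$-ary tree is the best of all trees with the same number of leaves and fan-out at most $K$.

The optimality extends to independent, identically distributed links built from maxima and from independent delays with log-concave distribution functions. It also extends to individual deadlines, provided that the order of the deadlines agrees with the order of the fan-outs. The main tool is a correlation inequality: in an acyclic max-plus network with such delays, the probability of meeting all deadlines is log-supermodular jointly in the release times and the deadlines.

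## I. Introduction

Software updates, configuration data and live streams are commonly delivered over a multicast tree. The delivery ends when the last receiver has the data, and on unreliable links this *completion time* is random. Yadgar, Cohen and Gurewitz [1] studied it on the full $K$-ary tree with link-by-link error control. Their bounds rest on two comparisons: merging channels lowers the expected completion time, and splitting them raises it. They also expected the completion time to decrease with $K$ when the number of leaves is fixed.

These comparisons suggest a design question. Given the nodes, and the number of children that each can serve, *which tree should be built?*

Without losses only the height matters, and many trees tie. With losses, even the depths of all the receivers do not decide the matter. Suppose that four receivers are to be served with fan-out two. Two are attached to the source, and the other two may share a parent or have one parent each. The arrival times have the same marginal distributions in both trees, but the lopsided tree is faster, because its deepest receivers share a link. In a large tree, sharing and depth interact at every level.

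We show that one tree is nevertheless best for all deadlines, loss probabilities and file sizes. Two difficulties arise. First, a subtree is described by a whole distribution, so two subtrees need not be comparable, and we cannot just sort them. Instead we overlay two subtrees and replace them by their union and their intersection. Second, when packets are pipelined, the joint distribution of the arrival times violates the lattice condition behind the usual correlation inequalities. We prove that the inequality we need still holds for the joint distribution function.

### Main contribution

- We prove a correlation inequality for acyclic max-plus networks whose delays are independent and have log-concave distribution functions (Theorem 1).
- For independent copies of any link of this kind, we prove that the greedy tree maximizes the probability of meeting all deadlines (Theorem 2). The fan-out limits are arbitrary. The deadlines may differ, provided that the receivers can be listed with nonincreasing fan-outs and nondecreasing deadlines.
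- For erasure links, we prove that the greedy tree is the only shape that minimizes the expected completion time (Theorem 3).
- We deduce the best tree with fan-out $K$ for any number of receivers or of leaves, which confirms the monotonicity expected in [1]. We also find the best fixed schedule when a node can call only one other node at a time.

Section II discusses earlier work, and Section III defines the model. Section IV collects two classical facts, which Section V uses to prove the correlation inequality. Section VI contains the main results. Sections VII and VIII treat equal and unequal fan-outs. Section IX gives examples that show the role of the assumptions, and Section X concludes.

## II. Related Work

Optimal broadcast trees are classical in the lossless setting. Slater *et al.* [2] computed the broadcast time of a given tree when each node makes one call per slot, and Proskurowski [3] characterized the trees that attain the minimum possible time.

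For random delays, most results concern a given tree. With the protocol of [1], the completion time of the full $K$-ary tree is the maximum of a branching random walk. Addario-Berry and Reed [4] determined its expectation up to an additive constant. Dikaliotis *et al.* [5] studied the pipelined transfer of many packets along a line of erasure links. Pemantle and Peres [6] compared different trees under arbitrary i.i.d. weights. They showed that a spherically symmetric tree dominates every tree of the same height whose generations are no larger. In our terms, this identifies a slowest tree for given generation sizes.

Greedy trees are well known in extremal graph theory. Andriantiana, Wagner and Wang [7] proved that, for a given degree sequence, they maximize the numbers of subtrees and of antichains of each size. They also compared degree sequences by majorization. A general framework, in which branches are sorted according to a real parameter, appears in [8]. We take the tree and its name from this literature. To our knowledge, its stochastic optimality under random delays has not been shown before, even for one packet and fan-out two.

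### Correlation inequalities

Ahlswede and Daykin [9] proved the four functions theorem, and Karlin and Rinott [10] developed its consequences for log-supermodular densities. For one packet on a tree, and delays with a log-concave mass function, our inequality follows from their results. Our weaker assumption on the delays comes from the theory of the reversed hazard rate order [11, Section 1.B].

Fishburn [12], and Lam and Pylyavskyy [13], compared two order ideals of a poset with their union and intersection, counting linear extensions and order-preserving maps respectively. Through a theorem of Stanley [14], these counts correspond to uniform delays in Theorem 1. Reaching an extremal configuration by repeated unions and intersections is the compression method of discrete isoperimetry.

## III. Problem Formulation

**Trees.** The source is node $0$ and the receivers are $1,\dots,n$. Node $i$ has $d_i$ *ports*, each of which can hold one child. We number the receivers so that
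$$d_1\ge d_2\ge\dots\ge d_n\ge0, \tag{1}$$
while $d_0$ is arbitrary. A tree on $\{0,\dots,n\}$ rooted at $0$ is *feasible* if each node $i$ has at most $d_i$ children. We assume that a feasible tree exists. The *shape* of a tree is its isomorphism class as an unlabelled rooted tree.

The *greedy tree* $\mathbf G$ is built by attaching $1,2,\dots,n$ in turn, each to the lowest-numbered node already present that has a free port.

**Links.** Time is slotted, and inequalities between vectors are coordinatewise. A *max-plus network* with input $a\in\mathbb Z^M$ computes values $y_1,\dots,y_N$ by
$$y_k=a_k\quad(k\le M),\qquad y_k=W_k+\max_{j\in J_k}y_j\quad(k>M). \tag{2}$$
Here the $J_k\subseteq\{1,\dots,k-1\}$ are fixed nonempty sets, and the delays $W_k$ are independent nonnegative integer random variables. **We assume throughout that each $W_k$ has a log-concave cumulative distribution function (CDF)** $F$, that is, $F(s)^2\ge F(s-1)F(s+1)$ for all $s$.

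A *link* is such a network with $N\ge2M$ whose last $M$ values form an output $\Lambda(a)$ that always satisfies $\Lambda(a)\ge a$. If the parent receives packet $m$ at time $a_m$, the child receives it at time $\Lambda(a)_m$. By (2), $\Lambda$ is nondecreasing and commutes with adding the same constant to all coordinates.

Our main example is the *erasure link*, whose output $b$ is given by
$$b_m=W_m+\max\big(b_{m-1},a_1,\dots,a_{e(m)}\big),\qquad \Pr(W_m=s)=(1-p)p^{s-1},\quad s\ge1. \tag{3}$$
The term $b_0$ is omitted, $0<p<1$ is the loss probability, and the indices $m\le e(m)\le M$ are fixed. The choice $e(m)=M$ is the protocol of [1], in which a relay waits for the whole file. The choice $e(m)=m$ is pipelining, with a separate queue for each child. Other choices describe forwarding in batches.

**Objective.** The packets are released at the source at given times $X_0\in\mathbb Z^M$. Each receiver $i$ is reached through an independent copy $\Lambda_i$ of the same link, so its arrival vector is $X_i=\Lambda_i(X_{\mathrm{par}(i)})$, where $\mathrm{par}(i)$ is its parent. It has a deadline vector $\tau_i\in(\mathbb Z\cup\{\infty\})^M$, and we assume that
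$$\tau_1\le\tau_2\le\dots\le\tau_n. \tag{4}$$
We wish to maximize
$$R(\mathbf T)=\Pr\big(X_i\le\tau_i\text{ for all }i\ge1\big)$$
over feasible trees $\mathbf T$. The completion time is $C(\mathbf T)=\max_{i\ge1,\,m}X_{i,m}$. If all deadlines equal $t$, then (4) holds and $R(\mathbf T)=\Pr(C(\mathbf T)\le t)$.

## IV. Preliminaries

### A. Log-concave distribution functions

If $F$ is a log-concave CDF and $l\ge0$, then
$$F(s+l)/F(s)\ \text{ is nonincreasing in }s\text{ on }\{F>0\}. \tag{5}$$
Every CDF that is concave on $\{F>0\}$ is log-concave. The class therefore contains the constant, Bernoulli, uniform and geometric distributions. It also contains every distribution with a nonincreasing mass function on a half-line, including heavy-tailed ones.

### B. Log-supermodular functions

We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. A nonnegative function $f$ on a product of totally ordered sets is *log-supermodular* if
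$$f(x)f(x')\le f(x\wedge x')f(x\vee x')\quad\text{for all }x,x'.$$

Part (a) of the next lemma is the one-dimensional four functions theorem [9]. Part (b) is a form of the closure of the reversed hazard rate order under convolution [11].

**Lemma 1.** *Let $W$ be a nonnegative integer random variable. For $f:\mathbb Z\to[0,1]$, write $\tilde f(y)=\mathbb E f(y+W)$.*

*(a) If $f_1(s)f_2(s')\le f_3(s\wedge s')f_4(s\vee s')$ for all $s,s'$, then $\tilde f_1(y)\tilde f_2(y)\le\tilde f_3(y)\tilde f_4(y)$ for all $y$.*

*(b) Suppose that $W$ has a log-concave CDF, that $f_2$ is nonincreasing, and that $f_2(s)f_1(s')\le f_1(s)f_2(s')$ for $s\le s'$. Then $\tilde f_2(y)\tilde f_1(y')\le\tilde f_1(y)\tilde f_2(y')$ for $y\le y'$.*

*Proof.* See Appendix A. ∎

## V. A Correlation Inequality for Max-Plus Networks

The values in (2) need not have a log-supermodular mass function. Take geometric delays and the three values $U=W$, $V=W'$ and $Z=\max(U,V)+W''$. On its support, their mass function is proportional to $p^{\min(u,v)+z}$, which violates the condition at $(1,2,3)$ and $(2,1,3)$. A maximum of two random values occurs in (3) whenever packets are pipelined.

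We therefore integrate out the delays one at a time, starting from the last. The functions that arise are monotone, and this lets us pass through each maximum.

**Lemma 2.** *Let $f(x,y)\in[0,1]$ be log-supermodular in $(x,y)$ and nonincreasing in $y\in\mathbb Z$. If $W$ has a log-concave CDF, then $g(x,y)=\mathbb E f(x,y+W)$ has the same two properties.*

*Proof.* Monotonicity is clear. Take $(x,y)$ and $(x',y')$, with $y\le y'$ by symmetry. Lemma 1(a) gives
$$g(x,y)\,g(x',y)\le g(x\wedge x',y)\,g(x\vee x',y).$$
Lemma 1(b), with $f_1=f(x',\cdot)$ and $f_2=f(x\vee x',\cdot)$, gives
$$g(x\vee x',y)\,g(x',y')\le g(x',y)\,g(x\vee x',y').$$
Multiplying the first inequality by $g(x',y')$ and using the second, we get
$$g(x',y)\,g(x,y)\,g(x',y')\le g(x',y)\,g(x\wedge x',y)\,g(x\vee x',y').$$
If $g(x',y)>0$, we cancel it. Otherwise $g(x',y')=0$ by monotonicity, and the required inequality is trivial. ∎

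**Theorem 1.** *Consider a max-plus network (2) whose delays are independent and have log-concave CDFs. For $a\in\mathbb Z^M$ and $\theta\in(\mathbb Z\cup\{\infty\})^N$, let $\Psi(a,\theta)$ be the probability that $y\le\theta$ on input $a$. Then*
$$\Psi(a,\theta)\,\Psi(a',\theta')\le\Psi(a\wedge a',\theta\wedge\theta')\,\Psi(a\vee a',\theta\vee\theta').$$

*Proof.* Let $\psi_N(\theta,y_1,\dots,y_N)=\mathbf 1\{y\le\theta\}$. For $k=N,\dots,M+1$, write $x=(\theta,y_1,\dots,y_{k-1})$ and define
$$g(x,y)=\mathbb E\,\psi_k(x,y+W_k),\qquad \mu(x)=\max_{j\in J_k}y_j,\qquad \psi_{k-1}(x)=g(x,\mu(x)).$$
By independence, $\psi_M(\theta,a)=\Psi(a,\theta)$. We show by downward induction that $\psi_k$ is log-supermodular, and nonincreasing in $y_1,\dots,y_k$.

This holds for $k=N$, since the set $\{(\theta,y):y\le\theta\}$ is closed under $\wedge$ and $\vee$. Assume it for $k$. The monotonicity of $\psi_{k-1}$ is immediate. By Lemma 2, $g$ is log-supermodular and nonincreasing in its last argument. Moreover,
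$$\mu(x\vee x')=\mu(x)\vee\mu(x'),\qquad \mu(x\wedge x')\le\mu(x)\wedge\mu(x').$$
Hence
$$\begin{aligned}\psi_{k-1}(x)\,\psi_{k-1}(x')&\le g\big(x\wedge x',\mu(x)\wedge\mu(x')\big)\,g\big(x\vee x',\mu(x)\vee\mu(x')\big)\\&\le\psi_{k-1}(x\wedge x')\,\psi_{k-1}(x\vee x').\end{aligned}$$
This completes the induction. ∎

The assumption on the delays cannot be weakened in Theorem 1. For a network with a single delay and a single finite deadline $t$, we have $\Psi=F(t-a)$, which is log-supermodular only if $F$ is log-concave.

## VI. Optimality of the Greedy Tree

We define two moves that never decrease $R$, and then show that they lead from any feasible tree to $\mathbf G$.

### A. Promotion

Suppose that node $k$ has a parent $j>k$. To *promote* $k$, swap the places of $j$ and $k$ and leave all other nodes where they are. Node $j$ may now have too many children, but by (1) the excess is at most $d_k-d_j$. Lift the excess children, with their subtrees, up to $k$. Node $k$ then has at most $d_j+(d_k-d_j)$ children, so the new tree is feasible.

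**Lemma 3.** *A promotion does not decrease $R$.*

*Proof.* Let each place in the tree keep the realization of its incoming link, and mark the new arrival vectors by primes. Then $X_k'=X_j\le X_k$ and $X_j'=X_k$. The lifted subtrees receive an earlier input, and nothing else changes. Suppose that the old tree met all deadlines. Then $X_k'\le\tau_k$, and $X_j'\le\tau_k\le\tau_j$ by (4). So the new tree meets them too. ∎

### B. Exchange

Number the ports of each node $i$ by $1,\dots,d_i$ in any way. The *branch* at a port consists of the node held there, if any, and its descendants. We describe it by a function $A$ on words of positive integers. The value $A(\varnothing)$ is the node held by the port, and $A(ul)$ is the node held by port $l$ of $A(u)$. The value is $\infty$ when there is no such node.

Put $d_\infty=0$ and $\tau_\infty=(\infty,\dots,\infty)$. The condition for $A$ to describe a feasible branch is then
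$$A(ul)<\infty\ \Longrightarrow\ l\le d_{A(u)}. \tag{6}$$
By (1), we have $d_{i\wedge j}=\max(d_i,d_j)$ and $d_{i\vee j}=\min(d_i,d_j)$ for $i,j\in\{1,\dots,n,\infty\}$. So if $A$ and $B$ satisfy (6), then so do $A\wedge B$ and $A\vee B$. The branch $A\wedge B$ occupies the union of the words occupied by $A$ and $B$, and $A\vee B$ occupies their intersection.

Let $A$ be the branch at a port of node $z$, and let $B$ be the branch at a different port, belonging to a node $z'$. We require that $z'$ is either $z$ itself or a descendant of $z$ outside $A$. The two branches are then disjoint. An *exchange* replaces $A$ by $A\wedge B$ and $B$ by $A\vee B$. Every node still appears exactly once, so the new tree is feasible.

**Lemma 4.** *An exchange does not decrease $R$.*

*Proof.* Let $\Phi(A,a)$ be the probability that all nodes of $A$ meet their deadlines when the node that owns the port has arrival vector $a$.

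Place an independent link at each word of length less than $n$ over $\{1,\dots,d_1\}$. Feed $a$ into the link at $\varnothing$, and feed the output at $u$ into the links at the words $ul$. This is a single max-plus network. Give the output at $u$ the deadline $\tau_{A(u)}$, and give all other values the deadline $\infty$. Calling this deadline vector $\theta_A$, we have $\Phi(A,a)=\Psi(a,\theta_A)$.

By (4), $\theta_{A\wedge B}=\theta_A\wedge\theta_B$ and $\theta_{A\vee B}=\theta_A\vee\theta_B$. Theorem 1 therefore gives
$$\Phi(A,a)\,\Phi(B,a')\le\Phi(A\wedge B,a)\,\Phi(A\vee B,a')\qquad\text{whenever }a\le a'. \tag{7}$$

Now condition on the incoming links of all nodes outside the two branches. This determines whether those nodes meet their deadlines, and it fixes $a=X_z$ and $a'=X_{z'}$. We have $a\le a'$, since $z'$ equals or descends from $z$. The two branches are conditionally independent, so (7) proves the lemma. ∎

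### C. The main result

The next lemma chooses an exchange that brings two given ports face to face.

**Lemma 5.** *Suppose that on $\{1,\dots,k-1\}$ the function $\mathrm{par}$ is nondecreasing and satisfies $\mathrm{par}(v)<v$. Let $0\le i<j<k$. Let $\pi$ be a port of $i$ that holds none of $1,\dots,k-1$, and let $\rho$ be a port of $j$. Then there are an exchange $(A,B)$ and a word $w$ such that:*

- *$w$ addresses $\pi$ in $A$ and $\rho$ in $B$;*
- *$A(u)<B(u)$ for every proper prefix $u$ of $w$.*

*Proof.* By induction on the node number, depth is nondecreasing on $\{0,\dots,k-1\}$. Let $i_s$ and $j_s$ be the nodes $s$ steps above $i$ and $j$. Let $z=i_r$ be the last common node of the paths from the source to $i$ and to $j$. Since $j$ is at least as deep as $i$, the node $z'=j_r$ exists and equals or descends from $z$.

If $r=0$, take the branches at $\pi$ and $\rho$, with $w=\varnothing$. The branch at $\pi$ does not contain $j$, because all nodes on the path to $j$ are smaller than $k$.

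If $r\ge1$, let $A$ be the branch of $z$ that starts with $i_{r-1}$, and let $B$ be the branch of $z'$ that starts with $j_{r-1}$. The nodes $i_0,\dots,i_{r-1}$ are not on the path to $j$, so this is a valid exchange. Number the ports of the nodes $i_s$ and $j_s$, for $s<r$, so that the paths to $\pi$ and to $\rho$ use port $1$ throughout, including $\pi$ and $\rho$ themselves. Then $w=1^r$ addresses both ports. Finally, $i_s\le j_s$ by the monotonicity of $\mathrm{par}$, and $i_s\ne j_s$ for $s<r$. ∎

**Theorem 2.** *Let the links be independent copies of one max-plus link whose delays have log-concave CDFs, and assume (1) and (4). Then the greedy rule never runs out of ports, and*
$$R(\mathbf T)\le R(\mathbf G)\quad\text{for every feasible tree }\mathbf T.$$
*In particular, $\Pr(C(\mathbf T)\le t)\le\Pr(C(\mathbf G)\le t)$ for all $t$.*

*Proof.* We transform $\mathbf T$ into $\mathbf G$ by promotions and exchanges, which suffices by Lemmas 3 and 4. Suppose that $1,\dots,k-1$ already have the parents given by the greedy rule. These parents satisfy the hypothesis of Lemma 5. We will give $k$ its greedy parent without disturbing them.

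First, promote $k$ until its parent $j$ is smaller than $k$. This changes no parent of $1,\dots,k-1$, since none of these nodes descends from a node numbered $k$ or more.

Let $\rho$ be the port of $j$ that holds $k$. This port is not used by $1,\dots,k-1$, so the greedy rule does assign a parent $i$ to $k$, and $i\le j$. If $i=j$, we are done. Otherwise, $i$ has a port $\pi$ that is empty or holds a node larger than $k$. Take $A$, $B$ and $w$ from Lemma 5. We claim that for every word $u$,
$$\min\big(A(u),B(u)\big)<k\ \Longrightarrow\ A(u)<B(u). \tag{8}$$

We use induction on the length of $u$. For $u=\varnothing$, the conclusion follows from Lemma 5 if $w\ne\varnothing$, and the premise is false if $w=\varnothing$.

Let $u=vl$ satisfy the premise. Nodes smaller than $k$ have parents smaller than $k$, so $v$ also satisfies the premise, and $A(v)<B(v)$. If $B(u)\ge k$, then $A(u)<k\le B(u)$. If $B(u)<k$, then the greedy rule attached $B(u)$ to $B(v)$ at a moment when the smaller node $A(v)$ was already full. Also $l\le d_{B(v)}\le d_{A(v)}$. Hence port $l$ of $A(v)$ holds a node smaller than $B(u)$. This proves (8).

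By (8), the exchange leaves $1,\dots,k-1$ in place. Since $B(w)=k<A(w)$, it moves $k$ to the port $\pi$ of $i$, as required. ∎

Replacing each $\tau_i$ by $\tau_i+s$ shows that $\mathbf G$ also stochastically minimizes the maximum lateness $\max_{i,m}(X_{i,m}-\tau_{i,m})$. By conditioning, the release times may be random, as long as they are independent of the links.

### D. Uniqueness

With constant delays, many trees can be optimal. Any positive loss probability breaks all of these ties.

**Theorem 3.** *For independent erasure links (3) with the same parameters and $0<p<1$, every feasible tree $\mathbf T$ whose shape differs from that of $\mathbf G$ satisfies $\mathbb E\,C(\mathbf T)>\mathbb E\,C(\mathbf G)$.*

*Proof.* See Appendix B. ∎

## VII. Completion Time with at Most $K$ Child Nodes

Let all fan-outs equal $K\ge2$. The greedy tree is then the *heap* $\mathbf H_n$, in which $\mathrm{par}(i)=\lfloor(i-1)/K\rfloor$. Its last level is packed to one side. If each receiver has its own deadline for the whole file, Theorem 2 says to fill the heap in order of increasing deadline.

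### A. A given number of leaves

In [1], the size of a tree is measured by its number of leaves. The heap is also optimal in this sense, even if any number of relays is allowed.

**Corollary 1.** *Let the links be as in Theorem 2. Let $\ell\ge2$ and $n_0=\ell-1+\lceil(\ell-1)/(K-1)\rceil$. Among all trees with $\ell$ leaves and fan-out at most $K$, the heap $\mathbf H_{n_0}$ has the stochastically smallest completion time. For erasure links, it is the only shape that minimizes the expectation. If $\ell=K^h$, it is the full $K$-ary tree of height $h$.*

*Proof.* A tree with $I$ internal nodes, including the source, has $n=I+\ell-1\le KI$ receivers. Hence $I\ge I_0:=\lceil(\ell-1)/(K-1)\rceil$, and $n\ge n_0$. Since $K(I_0-1)<n_0\le KI_0$, the heap $\mathbf H_{n_0}$ has $I_0$ internal nodes and $\ell$ leaves.

By Theorem 2, the given tree is no faster than $\mathbf H_n$, which contains $\mathbf H_{n_0}$. For erasure links, Theorem 3 gives uniqueness when $n=n_0$. When $n>n_0$, an additional node of $\mathbf H_n$ finishes strictly last with positive probability. ∎

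In particular, if $K<K'$ and $K^h=K'^{\,h'}>1$, then the full $K'$-ary tree of erasure links has a strictly smaller expected completion time than the full $K$-ary tree. This is the monotonicity expected in [1, Section VIII].

Theorem 2 also turns known asymptotics for full trees into a limit on all trees. Consider the protocol of [1] with $X_0=0$, and fix $K$, $M$ and $p$. The delay of a hop is $S=W_1+\dots+W_M$. Put $\kappa(s)=\log\mathbb E e^{sS}$, and let $s\in(0,\log(1/p))$ solve $s\kappa'(s)-\kappa(s)=\log K$. By [4], the full tree of height $h$ has expected completion time $\kappa'(s)h-\frac{3}{2s}\log h+O(1)$. A heap lies between two full trees of consecutive heights, so
$$\min_{\mathbf T}\mathbb E\,C(\mathbf T)=\kappa'(s)\log_Kn-\frac{3}{2s}\log\log n+O(1).$$
For $K=2$ and $M=1$, the constant $\kappa'(s)$ is the $\alpha_p$ of the upper bound in [1]. No tree with fan-out two improves on it.

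### B. One call at a time

In the model of [2], [3], an informed node calls its children one after another. A *fixed schedule* is a spanning tree together with an order on the children of each node. We let each call last a random time, for example until the first successful transmission.

**Corollary 2.** *Let the call durations be i.i.d. with a log-concave CDF, and let the deadlines be $\tau_1\le\dots\le\tau_n$. Among fixed schedules, the following one maximizes the probability of meeting all deadlines. The source calls node $1$. When the call to $i$ ends, node $i$ calls $2i$ and the caller of $i$ calls $2i+1$, whenever these nodes exist.*

*Proof.* In any fixed schedule, one call starts at time zero. The end of a call starts at most two others: the first call of the callee and the next call of the caller. Label each call by its callee. The calls then form a feasible tree with $d_0=1$ and $d_i=2$ for $i\ge1$, whose arrival times are the ends of the calls. The greedy tree for these fan-outs has $\mathrm{par}(i)=\lfloor i/2\rfloor$, and the stated schedule realizes it. ∎

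## VIII. Completion Time with Unequal Fan-Outs

When ports can be redistributed, it pays to concentrate them.

**Corollary 3.** *In the setting of Theorem 2, let $d'$ be obtained from $d$ by moving one port from node $j$ to a node $i<j$. Suppose that $d'$ still satisfies (1). Then the two greedy trees satisfy $R(\mathbf G_d)\le R(\mathbf G_{d'})$.*

*Proof.* In $\mathbf G_d$, give $i$ a new empty port $\pi$, and for the moment let $j$ keep all its ports. These fan-outs also satisfy (1). Apply Lemma 5 with $k=n+1$ and any port $\rho$ of $j$. The exchange leaves $i$ and $j$ in place, and it empties $\rho$ because $A(w)=\infty$. The resulting tree is therefore feasible for $d'$. Lemma 4 and Theorem 2 finish the proof. ∎

Special delay distributions give purely combinatorial statements. Take $M=1$ and $X_0=0$, with a single delay on each link.

- If the delay is uniform on $\{0,\dots,t\}$, then $(t+1)^n\Pr(C(\mathbf T)\le t)$ counts the nonnegative integer weightings of the receivers whose sum on every chain is at most $t$. By [14], this equals the number of order-preserving maps from the receivers to $\{0,\dots,t\}$. So the greedy tree maximizes the order polynomial at every positive integer.
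- If the delay is Bernoulli with mean $x/(1+x)$, then $(1+x)^n\Pr(C(\mathbf T)\le t)=\sum_S x^{|S|}$, where $S$ ranges over the sets of receivers that contain no chain of $t+1$ nodes. The greedy tree maximizes this sum for all $x>0$ and all $t$. The case $t=1$ concerns antichains, for which [7] has a coefficientwise result.

## IX. Examples

**Equal depths.** Return to the four receivers of the introduction, with one packet released at time zero over erasure links. Direct calculation gives
$$\Pr(C\le3)=\begin{cases}(1-p)^4(1+4p+5p^2+4p^3+p^4)&\text{for the heap,}\\(1-p)^4(1+4p+4p^2)&\text{for two paths of length two.}\end{cases}$$
At $p=1/2$, these values are about $0.30$ and $0.25$.

**Delays without a log-concave CDF.** Let $K=2$ and $n=6$, and let the single delay on each link be $1$ with probability $q\in(0,1)$ and $3$ otherwise. The full binary tree finishes by time $3$ with probability $q^6$. The binary tree with leaves at depths $1,2,3,3$ does so with probability $q^5$, because its shallowest leaf is never late. So Theorem 2 fails for general delays.

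**Deadlines that violate (4).** Take unit delays, $(d_0,\dots,d_3)=(2,1,1,0)$ and deadlines $(2,2,1)$. The greedy tree puts node $3$ at depth two and fails. The tree in which the source serves $1$ and $3$, and $1$ serves $2$, succeeds.

**Dependent links.** Suppose that packets are pipelined, but a sender repeats each packet until all its children have it. With two receivers, the star takes expected time $M\,\mathbb E\max(W,W')$, while the path takes $M\,\mathbb EW+O(\sqrt M)$. For large $M$ the path is faster. So the independence of sibling links matters.

## X. Conclusion

For independent, identically distributed max-plus links with log-concave delay CDFs, the fastest fixed multicast tree is obtained by sorting the receivers by fan-out and attaching them in breadth-first order. The construction needs no knowledge of the loss probability, the file size or the degree of pipelining. For erasure links, the optimal shape is unique.

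We have not treated links of unequal quality, losses that are correlated between siblings, or finite buffers that let a child slow down its parent. It would be interesting to know which of these settings still admit one tree that is best for every deadline.

## Appendix A: Proof of Lemma 1

(a) For $s\le s'$, put
$$\alpha=f_1(s)f_2(s'),\quad\beta=f_1(s')f_2(s),\quad\gamma=f_3(s)f_4(s'),\quad\delta=f_3(s')f_4(s).$$
The hypothesis gives $\alpha,\beta\le\gamma$. Applied at $(s,s)$ and at $(s',s')$, it also gives $\alpha\beta\le\gamma\delta$. If $\gamma>0$, then $(\gamma-\alpha)(\gamma-\beta)\ge0$ yields
$$\alpha+\beta\le\gamma+\alpha\beta/\gamma\le\gamma+\delta.$$
If $\gamma=0$, then $\alpha+\beta\le\gamma+\delta$ is trivial. This inequality is symmetric in $s$ and $s'$. Averaging it over two independent copies of $y+W$ proves (a).

(b) We may assume that $f_2$ is not identically zero. If $f_2(s')=0$, then $f_2(s)>0$ for some $s<s'$, and the hypothesis forces $f_1(s')=0$. Thus $f_1=rf_2$, where $r\ge0$ is nonincreasing and is taken to be zero wherever $f_2$ vanishes.

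Only arguments $s\ge y$ matter. On this range, $r$ is a nonnegative combination of a constant and of indicators $\mathbf 1\{s\le c\}$. The desired inequality is linear in $r$, and it is an equality for constant $r$. So we may take $r=\mathbf 1\{s\le c\}$.

Write $f^-=f_2\mathbf 1\{s\le c\}$ and $f^+=f_2\mathbf 1\{s>c\}$. After cancelling a common term, the inequality reads
$$\tilde f^+(y)\,\tilde f^-(y')\le\tilde f^+(y')\,\tilde f^-(y).$$
Since $f_2$ is nonincreasing, $f^-$ is a nonnegative combination of indicators $\mathbf 1\{s\le c_1\}$ with $c_1\le c$. Likewise, $f^+$ is a nonnegative combination of indicators $\mathbf 1\{c<s\le c_2\}$ with $c<c_2\le\infty$. It therefore suffices to prove that
$$\big[F(c_2-y)-F(c-y)\big]F(c_1-y')\le\big[F(c_2-y')-F(c-y')\big]F(c_1-y).$$
This is trivial if $F(c_1-y')=0$. Otherwise all the values of $F$ here are positive, and (5) gives
$$\frac{F(c_2-y)}{F(c-y)}-1\le\frac{F(c_2-y')}{F(c-y')}-1,\qquad\frac{F(c_1-y')}{F(c-y')}\le\frac{F(c_1-y)}{F(c-y)}.$$
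Multiplying these two inequalities completes the proof. ∎

## Appendix B: Proof of Theorem 3

The moves in the proof of Theorem 2 do not depend on the deadline, so none of them decreases $\Pr(C\le t)$ for any $t$. At least one of them changes the shape. Since $\mathbb E\,C$ is finite, it suffices to show that such a move strictly increases $\Pr(C\le t)$ for some $t$. Note that an erasure link satisfies $\Lambda(a)\ge a+1$.

**Promotions.** A promotion changes the shape only if it lifts a subtree. Under the coupling of Lemma 3, all arrival times in a lifted subtree drop by at least one, and those at the other places are unchanged. With positive probability, a link in a lifted subtree is so slow that only nodes of that subtree attain the old completion time. On this event $C$ strictly decreases.

**Exchanges.** Let $\mathcal A$ and $\mathcal B$ be the sets of words occupied by the two branches, and let $\mathcal S=\mathcal A\cap\mathcal B$. With a common deadline $t$, the function $\Phi$ depends only on the occupied set, and we write it as $\Phi_t(\mathcal A,a)$.

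Fix any values for the delays outside the two branches. This event has positive probability and fixes $a$ and $a'$. For all large $t$, the outside nodes are on time and all the values of $\Phi_t$ below are positive. It suffices to show that (7) is strict for infinitely many $t$.

The shape is unchanged if $\mathcal B\subseteq\mathcal A$, and also if $z=z'$ and $\mathcal A\subseteq\mathcal B$. Two cases remain.

*Case 1: $z'\ne z$ and $\mathcal B\not\subseteq\mathcal A$.* Here $a'\ge a+1$. Put $r_t(a)=\Phi_t(\mathcal B,a)/\Phi_t(\mathcal S,a)$. Applying (7) to $\mathcal S$ and $\mathcal B$, with inputs $a+1\le a'$, gives
$$r_t(a')\le r_t(a+1)=r_{t-1}(a).$$
A link at a word of $\mathcal B\setminus\mathcal S$ does not affect $\mathcal S$ and can be arbitrarily slow, so $r_t(a)<1$. On the other hand, $r_t(a)\to1$. Hence $r_{t-1}(a)<r_t(a)$ for infinitely many $t$. For these $t$,
$$\Phi_t(\mathcal A,a)\,\Phi_t(\mathcal B,a')<\Phi_t(\mathcal A,a)\,r_t(a)\,\Phi_t(\mathcal S,a')\le\Phi_t(\mathcal A\cup\mathcal B,a)\,\Phi_t(\mathcal S,a').$$
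The last step is (7) with both inputs equal to $a$.

*Case 2: $z'=z$, and neither of $\mathcal A,\mathcal B$ contains the other.* Here $a'=a$, and $\mathcal S$ contains the empty word. Run the branch $\mathcal A\cup\mathcal B$ on input $a$. Let $E$ be the event that all words of $\mathcal S$ finish by time $t$. Let $L_A$ be the event that some word of $\mathcal A\setminus\mathcal S$ is late, and define $L_B$ in the same way. Equality in (7) would mean that $L_A$ and $L_B$ are independent given $E$, that is,
$$\Pr(E)\,\Pr(E\cap L_A\cap L_B)=\Pr(E\cap L_A)\,\Pr(E\cap L_B). \tag{9}$$
Each arrival time is at most $\max_m a_m$ plus the sum of a fixed number of geometric delays. So the right side of (9) is at most $t^{O(1)}p^{2t}$.

To bound the left side, choose values for all the delays in the branch as follows. Take the first delay $W_1$ of the top link so large that $b_1\ge\max_m a_m$ in (3), and fix the other delays in $\mathcal S$ arbitrarily. Then choose the remaining delays so that some word of $\mathcal A\setminus\mathcal S$ and some word of $\mathcal B\setminus\mathcal S$ finish strictly later than all words of $\mathcal S$.

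From this configuration, increasing $W_1$ by one shifts every arrival time in the branch by one. So for each large $t$ there is a value $W_1=t-O(1)$ for which $\mathcal S$ finishes exactly at time $t$. Then $E\cap L_A\cap L_B$ occurs. This shows that $\Pr(E\cap L_A\cap L_B)\ge c\,p^t$ for a constant $c>0$. Since $\Pr(E)\to1$, equation (9) fails for all large $t$. ∎
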